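# The Price of Decoupling in Budget-Aware Edge Federated Learning: Tight Regret with $k$ Budget Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—The budget-aware controller of Jin et al. for federated learning on streaming data lets one algorithm set the number of local iterations while another spends the renting budget. The first must meet a convergence constraint at a stopping time that only the second can see coming. We determine what this separation costs. We assume real-valued iteration counts, bounded non-constant i.i.d. workloads of known law, and a renting price common to all edges. Suppose the budget is $B$ and its keeper may send a fixed number $k$ of messages. The optimal regret against the best constant iteration count is $\Theta(B^{1/(2k+3)})$ for arbitrary bounded prices, and $\Theta(B^{1/(10\cdot 2^k-4)})$ for bounded non-constant i.i.d. prices of known law. Full coupling achieves $O(\ln B)$. The lower bounds allow messages of any length and allow the constraint to be violated at a linear penalty. The matching protocol sends empty messages and never violates the constraint. For i.i.d. prices and no messages, we also find the exact constant of the $B^{1/6}$ law.**

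***Index Terms*—Federated Learning, Streaming Data, Budget, Lower Bound.**

## I. Introduction

Training on streaming data trades latency for accuracy: more local iterations take more time and leave less loss. Jin et al. [1] minimize the cumulative latency subject to a bound on the time-averaged loss, over a run that ends when the budget for renting edges is spent. They split the problem in two. An online learner sets the iteration counts, and a bandit algorithm rents the edges. The learner uses the budget only through two constants that bracket the stopping time $\tau_B$. They state regret $O(\tau_B^{\nu_1})$ and constraint violation $O(\tau_B^{\nu_2})$ for some $\nu_1,\nu_2<1$.

We ask how small these exponents can be under this decomposition, and how much communication between its two halves makes them smaller. There are three difficulties.

First, the learner needs a reserve of accuracy, because the run can end right after a heavy workload. A large reserve is wasted when the run ends. A small one needs frequent corrections, and these are costly because the trade-off is convex.

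Second, a warning from the budget side must be well timed. An early warning leaves the stopping time uncertain, and a late one leaves no time to spend the reserve.

Third, a protocol can convey information through the timing of its messages and through silence, so a lower bound cannot be obtained by counting bits.

Earlier work does not settle these questions. Methods for stochastic long-term constraints achieve square-root rates [2], and logarithmic rates are known when the horizon is given [3], [4]. Steady-state results [5], [6] explain the first difficulty, but they have no stopping time to announce.

We first model the decomposition as a protocol with at most $k$ messages, so that the design of [1] has $k=0$. We assume real-valued iteration counts, i.i.d. workloads of known law, and a common price.

We then design a controller that keeps the reserve in a corridor of varying width, and a schedule of warnings that narrows the corridor.

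Finally, we prove that no protocol does better, up to constants depending on $k$ and the instance. Table I gives the rates. In particular, for no fully decoupled design can both exponents of [1] be below $1/6$ against the real-valued optimum, even if all distributions are known.

TABLE I: Optimal Regret under Assumptions 1 and 2

| Messages | Arbitrary prices | I.i.d. prices |
|---|---|---|
| $0$ | $\Theta(B^{1/3})$ | $(C_*+o(1))B^{1/6}$ |
| $1$ | $\Theta(B^{1/5})$ | $\Theta(B^{1/16})$ |
| $2$ | $\Theta(B^{1/7})$ | $\Theta(B^{1/36})$ |
| fixed $k$ | $\Theta(B^{1/(2k+3)})$ | $\Theta(B^{1/(10\cdot2^k-4)})$ |
| unlimited | $O(\ln B)$ | $O(\ln B)$ |

## II. Motivation, Modeling, and Formulation

### A. Background and Motivation

The following heuristic predicts the rates. Holding a noisy reserve within width $\ell$ costs about $\ell^{-2}$ per epoch, as in the square-root law of Berry and Gallager [5]. If the stopping time is uncertain over $D$ epochs, holding and final waste cost $D/\ell^2+\ell$, which is at best about $D^{1/3}$. With i.i.d. prices, $D\approx\sqrt B$.

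Now suppose that one warning is sent when $m$ units of budget remain. Spending the reserve in about $m$ epochs costs $\ell^2/m$, and the remaining uncertainty is $\sqrt m$. The total is $\sqrt B/\ell^2+\ell^2/m+m^{1/6}$, whose minimum has order $B^{1/16}$.

### B. System Settings and Models

**Stream Learning on Device:** In epoch $t$, the *controller* chooses a real iteration count $\rho_t\in[\rho_{\min},\rho_{\max}]\subset(0,\infty)$. The upper limit enforces the peak load. The controller then observes the workload $(h_t,\varpi_t)$ and incurs latency $h_t\rho_t$. Constraint (3) of [1], with its coefficients written out, is

$$\sum_{t\le\tau}\big(\varpi_t\rho_t^{-\alpha}/\varepsilon-1\big)\le0. \tag{1}$$

Here $\varepsilon$ is the target loss and $\tau=\tau_B$. We take this constraint as given and allow any $\alpha>0$.

**Budget and Prices:** Every edge costs $r_t\in[r_{\min},r_{\max}]$ in epoch $t$, where $0<r_{\min}<r_{\max}$. The remaining budget is $b_t=B-\sum_{i\le t}r_i$. As in Algorithm 1 of [1], $\tau$ is the first $t$ with $b_t<0$. We consider two models:

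- *Model A:* the prices form an arbitrary unknown sequence, fixed in advance.
- *Model I:* the prices are i.i.d. with a known law, of mean $\mu$ and variance $\sigma_r^2>0$.

With a common price, the choice of edge does not affect $\tau$. Edge selection is then an ordinary stochastic bandit problem, which for bounded delays adds $O(\ln B)$ regret against the best edge [7]. We therefore count only on-device latency.

**Messages:** The *keeper* of the budget sees the whole past, the current price, and all random seeds. At the start of any epoch it may send the controller a message with any content, at most $k$ times in total. The controller sees only $B$, its own seed, the past workloads, and the messages with their times.

*Assumption 1:* The pairs $(h_t,\varpi_t)$ are i.i.d., positive, bounded, and independent of the prices and seeds. Their law is known, and $\varpi_t$ is not constant.

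*Assumption 2:* The support of $\varpi_t/\varepsilon$ is a compact subset of $(\rho_{\min}^\alpha,\rho_{\max}^\alpha)$.

Assumption 2 says that the largest iteration count always meets the target within an epoch, and the smallest never does. Constants below may depend on $k$, the laws, and the model parameters, but never on $B$.

### C. Problem Formulation and Algorithmic Challenges

Let $\rho^*=(E\varpi_1/\varepsilon)^{1/\alpha}$ and $c=\rho^*Eh_1$. Define

$$reg=E\sum_{t\le\tau}h_t\rho_t-cE\tau,\qquad fit=E\Big[\sum_{t\le\tau}\big(\varpi_t\rho_t^{-\alpha}/\varepsilon-1\big)\Big]^+.$$

Table II gives the normalized quantities used from now on. Constraint (1) becomes $X_\tau\ge0$.

TABLE II: Normalized Notations

| Symbol | Definition |
|---|---|
| $p$, $a$ | $p=1/\alpha$ and $a=p(p+1)/2$ |
| $\xi_t$, $\sigma^2$ | $\xi_t=\varpi_t/E\varpi_1$, with mean $1$ and variance $\sigma^2$ |
| $y_t$ | the action $(\rho^*/\rho_t)^\alpha$, with range $[y_{\min},y_{\max}]$ |
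| $X_t$ | the reserve $\sum_{i\le t}(1-\xi_iy_i)$ |
| $J$ | a constant upper bound on $\lvert1-\xi_ty_t\rvert$ |
| $\varphi(y)$ | the correction cost $y^{-p}-1+p(y-1)$ |

On the range of actions,

$$\varphi(y)=\Theta\big((y-1)^2\big),\qquad \varphi(y)=a(y-1)^2+O(|y-1|^3). \tag{2}$$

**Lemma 1.** *Every protocol satisfies*

$$reg=cE\Big[\sum_{t\le\tau}\varphi(y_t)+pX_\tau\Big]. \tag{3}$$

*The best feasible constant iteration count in hindsight has expected latency $cE\tau+O(1)$. If $h_t/\varpi_t$ is constant, this count is also the offline optimum.*

*Proof.* Given in Appendix A. □

**Algorithmic Goal:** Let $\mathcal R_k(B)$ be the infimum of $reg$ over $k$-message protocols that satisfy (1) almost surely. In Model A, a protocol must satisfy (1) for every price sequence, and its regret is the supremum over sequences. We seek the order of $\mathcal R_k(B)$.

**Algorithmic Challenges:** The two terms of (3) conflict. Without corrections, the reserve is a random walk. To end with a small nonnegative reserve, the controller must correct it whenever the end could be near.

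## III. Online Algorithm Design

Algorithm 1 divides the run into stages and chooses a width $L_t$ for each epoch. Algorithm 2 keeps the reserve in $[0,L_t]$.

### A. Decomposition into Stages

In Model A, put $D(m)=m$ and $R=B^{1/(2k+3)}$. In Model I, put $D(m)=\sqrt m$ and $R=B^{1/(10\cdot2^k-4)}$. Define thresholds $m_j$ and base widths $\ell_j$ by

$$m_{k+1}=R,\qquad D_j:=D(m_j)=R^2m_{j+1},\qquad \ell_j^2=D_j/R=Rm_{j+1}\qquad(0\le j\le k). \tag{4}$$

Solving gives $m_j=R^{2(k-j)+3}$ in Model A and $m_j=R^{10\cdot2^{k-j}-4}$ in Model I. In both models, $m_0=B$ and $\ell_k=R$.

Let $\theta_0=0$. For $1\le j\le k+1$, let $\theta_j$ be the first $t$ with $b_t<m_j$. Stage $j$ consists of epochs $\theta_j+1,\dots,\theta_{j+1}$, except that stage $k$ continues to $\tau$.

### B. Control of Local Model Updates

Fix $\Lambda\ge0$. Let $\lambda_\Lambda$ be the smallest eigenvalue of

$$-\psi''+\Lambda^3z\psi=\lambda\psi,\qquad\psi(0)=\psi(1)=0, \tag{5}$$

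and let $\psi$ be its positive eigenfunction, with maximum $1$. By Assumption 2, we can fix $y_-<1<y_+$ in the interior of the range of actions such that $\xi_ty_-$ stays below $1$, and $\xi_ty_+$ above $1$, by a fixed margin.

**Algorithm 2** Corridor Control in Epoch $t$

1. Set $x=X_{t-1}+1$, $L=L_{t-1}$, $L'=L_t$, and $d=\min\{x,L-x\}$.
2. Set $\kappa=1+(x+1)(L-L')/L'$ and $G=\psi'(x/L)/(L\psi(x/L))$.
3. If $d\ge d_0$, set $\tilde y=1-\kappa\sigma^2G$. Otherwise set $\tilde y=y_-$ if $x<L/2$, and $\tilde y=y_+$ if not.
4. Set $y_t=(L'/L)\kappa\tilde y$ and run $\rho_t=\rho^*y_t^{-p}$ iterations.

**Lemma 2.** *For all $\Lambda\ge0$ and $\eta\in(0,1)$, there are positive constants $d_0,v_0,L_{\min},C$ with the following property. Suppose each $L_t\ge L_{\min}$ is known before $y_t$ is chosen, and $|L_t-L_{t-1}|\le v_0$. Then Algorithm 2 uses admissible actions, keeps $0\le X_t\le L_t$, and satisfies*

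$$E\sum_{t\le\tau}\Big[(1-\eta)\varphi(y_t)+\frac{a\sigma^4\Lambda^3X_{t-1}}{L_{t-1}^3}\Big]\le C\ln L_0+E\sum_{t\le\tau}\Big[\frac{a\sigma^4\lambda_\Lambda+\eta}{L_{t-1}^2}+C(L_t-L_{t-1})^2\Big].$$

*Proof.* Given in Appendix B, by a potential function. □

### C. Control of Budget Messages

Let $f(u)=\sqrt u\,(1+\ln u)$ for $u\ge1$. This function is increasing and Lipschitz, and

$$1\le f(u)\le2u,\qquad\int_1^\infty f^{-2}=1,\qquad\int_1^U(f')^2=O(1+\ln^3U). \tag{6}$$

Put $n_j=0$ in Model A and $n_j=m_j/\mu$ in Model I. The nominal width after $i$ epochs of stage $j$, and the time allowed to reach the nominal width, are

$$N_j(i)=\ell_j\,f\big(1+(n_j-i)^+/D_j\big),\qquad q_j=\lfloor m_j/(2r_{\max})\rfloor.$$

**Algorithm 1** Protocol with $k$ Messages

1. The keeper sends an empty message at the start of each of the stages $1,\dots,k$.
2. The controller sets $L_0=N_0(0)$ and runs Algorithm 2 with $\Lambda=0$ and $\eta=1/2$.
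3. When stage $j$ starts, the controller computes $\Delta_j=L_{\theta_j}-N_j(0)$.
4. If $\Delta_j>v_0q_j/2$, it freezes the width for the rest of the run.
5. Otherwise it uses $L_{\theta_j+i}=N_j(i)+\Delta_j(1-i/q_j)^+$ during the stage.

The lengths of the stages are controlled by a standard renewal estimate.

**Lemma 3.** *In Model I, let $T(b)$ be the first $n$ with $r_1+\dots+r_n>b$. As $b\to\infty$,*

$$E\big(T(b)-b/\mu\big)^2=O(b),\qquad\max_nP(T(b)=n)=O(b^{-1/2}).$$

*Proof.* Given in Appendix C. □

## IV. Theoretical Analysis

We first bound how often a cheaply controlled reserve can be small. We then state the lower bound, the matching upper bound, and the exact constant. Assumptions 1 and 2 hold throughout.

**Lemma 4.** *Let $K\ge1$ and $Q\ge J$. Suppose a controller starts from any reserve at time $t_0$ and surely satisfies $\sum_{t>t_0}\varphi(y_t)\le K$. For every set $I$ of $n$ consecutive times, none before $t_0$,*

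$$\sum_{t\in I}P(|X_t|\le Q)=O\big(Q\sqrt{nK}\big).$$

*Proof.* Given in Appendix D. □

**Theorem 1.** *Fix $k\ge0$. There is $\delta>0$ such that, for all large $B$, every $k$-message protocol satisfies*

$$reg+2pc\cdot fit\ge\begin{cases}\delta B^{1/(2k+3)}&\text{in Model A, for some price sequence,}\\ \delta B^{1/(10\cdot2^k-4)}&\text{in Model I.}\end{cases}$$

*The protocol may be randomized and need not satisfy (1).*

*Proof.* Given in Appendix E, from Lemmas 1, 3 and 4. □

**Theorem 2.** *For fixed $k$ and large $B$, Algorithm 1 keeps $X_t\ge0$ at all times and has $reg=O(R)$. Hence $\mathcal R_k(B)=\Theta(B^{1/(2k+3)})$ in Model A, and $\mathcal R_k(B)=\Theta(B^{1/(10\cdot2^k-4)})$ in Model I. With unlimited messages, $reg=O(\ln B)$ is achievable without violation in both models.*

*Proof.* Given in Appendix F, from Lemmas 1 to 3. □

Let $\gamma$ be the standard normal density and $\Gamma(z)=\int_z^\infty\gamma$. Let $-\omega\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

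**Theorem 3.** *In Model I, $\mathcal R_0(B)=(C_*+o(1))B^{1/6}$, where*

$$C_*=\frac{c\,\omega}{\alpha}\Big(\frac{(1+\alpha)\sigma^4}{2\alpha}\Big)^{1/3}\Big(\frac{\sigma_r^2}{\mu^3}\Big)^{1/6}\int_{-\infty}^{\infty}\Gamma(z)^{1/3}\gamma(z)^{2/3}\,dz.$$

*Proof.* Given in Appendix G, from Lemmas 1 to 3. □

**Consequence for [1]:** Take one edge. By Lemma 1, the regret against the real-valued offline optimum is at least $reg-O(1)$. Theorem 1 with $k=0$ therefore forces $\max\{\nu_1,\nu_2\}\ge1/6$ in Model I, and $\max\{\nu_1,\nu_2\}\ge1/3$ in Model A.

The workload may have arbitrarily narrow support, so the margin condition of [1, Assumption 3] does not remove this obstruction. Nor does it help to average over the controller's seed before taking the positive part in the fit, as [1] does. Replacing $y_t$ by that average gives a deterministic controller whose latency is no larger, by convexity.

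**Scope:** Real-valued counts are the relaxation that [1] solves before rounding. Our lower bounds also cover integer controllers measured against the real-valued optimum. We claim no rates against the integer optimum. Our upper bounds compare with the best constant count, which is the offline optimum when $h_t/\varpi_t$ is constant.

## V. Related Works

The closest work falls into three groups.

**Long-Term Constraints:** The controller of [1] combines a saddle-point method like that of Chen et al. [8] with the budgeted bandits of Zhou and Tomlin [9]. Yu et al. [2] obtain square-root regret and violation for stochastic constraints. Ao et al. [10] study average-budget constraints that must hold at all times. Logarithmic regret with a known horizon is classical [3], [4], and our bound for unlimited messages is of that kind. Balseiro et al. [11] give competitive ratios for allocating a fixed stock over an uncertain horizon.

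None of these works treats a second party that watches the end approach and can announce it only a few times.

**Drift Control:** The inverse-square cost of a small buffer is due to Berry and Gallager [5]. Kim and Randhawa [6] obtain a cube-root loss for pricing in queues. Our case $k=0$ of Model A is a finite-time counterpart of their results. The link between quadratic control costs and Schrödinger eigenvalues appears in Holland [12], and the Airy drift is that of the Ferrari–Spohn diffusion [13].

We borrow these ideas. To our knowledge, the two families of exponents in $k$ and the $B^{1/6}$ law with its constant are new.

**Limited Adaptivity and Communication:** Geometric and doubly exponential grids, and the argument that some cell of the grid is missed, are familiar from batched bandits [14], [15]. Cormode et al. [16] count the messages needed to detect that a distributed sum has crossed a threshold.

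In our problem, detecting the crossing is not enough. The receiver needs advance notice in order to steer a noisy state, and this determines the exponents.

## VI. Conclusion

For real-valued iteration counts, i.i.d. workloads and a common price, separating iteration control from the budget has a polynomial cost. That cost has order $B^{1/6}$ even when prices are i.i.d. and every law is known, whereas full coupling costs $O(\ln B)$. Each message lowers the exponent by an amount that we have determined, and empty messages are as good as long ones up to constant factors. Integer counts, unknown laws, and edge-dependent prices remain open.

## Appendix

### A. Proof of Lemma 1

*Proof.* The workload of epoch $t$ is independent of $(y_t,\mathbf 1\{\tau\ge t\})$. Hence

$$E\sum_{t\le\tau}h_t\rho_t=cE\sum_{t\le\tau}y_t^{-p},\qquad EX_\tau=E\sum_{t\le\tau}(1-y_t).$$

Since $y^{-p}-1=\varphi(y)+p(1-y)$, we obtain (3).

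Condition on $\tau=n$, which is independent of the workloads, and let bars denote averages over the $n$ epochs. The best constant count is $\rho^*\bar\xi^{\,p}$, which is admissible by Assumption 2. Its latency is $n\rho^*\bar h\bar\xi^{\,p}$. A second-order expansion at $(Eh_1,1)$ shows that the mean of this latency is $cn+O(1)$.

If $h_t/\varpi_t$ is constant, the offline problem is to minimize $\sum\xi_ty_t^{-p}$ subject to $\sum\xi_ty_t\le n$. By Jensen's inequality, a constant action is optimal. □

### B. Proof of Lemma 2

*Proof.* Fix an epoch, write $v=|L'-L|$ and $\xi=\xi_t$, and take expectations over $\xi$ only. We maintain $d\ge1$, which holds initially and implies $0\le X_t\le L_t$.

Define the virtual step $\tilde x=x+\kappa(1-\xi\tilde y)$. Since $x+\kappa=(x+1)L/L'$, the next state is

$$x'=x+1-\xi y_t=(L'/L)\,\tilde x.$$

We have $\kappa=1+O(v)$ and $y_t=\tilde y+O(v)$. Take $v_0$ small enough that $\kappa\in[1/2,3/2]$.

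The function $\psi(z)/(z(1-z))$ is smooth and positive on $[0,1]$. Thus $G$, $G'$ and $G''$, as functions of $x$, are $O(d^{-1})$, $O(d^{-2})$ and $O(d^{-3})$. Moreover, $G=\pm1/d+O(1/L)$, with the sign pointing away from the nearer wall. For large $d_0$ we have $\tilde y\in[y_-,y_+]$, so $y_t$ is admissible when $v_0$ is small.

If $d<d_0$, the virtual step surely moves inward, by at least a fixed $\varsigma\in(0,1]$ and by at most $2J$. If $d\ge d_0\ge4J+4$, it stays at distance at least $d/2\ge2$ from the walls. In both cases the distance after rescaling is at least $(1+\varsigma)L'/L$. This is at least $1$ when $L_{\min}$ is large, so the invariant holds.

Define the nonnegative potential $V_L=U+MH$, where $M$ is a constant chosen below and

$$U(x)=-2a\sigma^2\ln\psi(x/L),\qquad H(x)=x^{-1/2}+(L-x)^{-1/2}.$$

*Case $d\ge d_0$.* The virtual step has mean $\kappa^2\sigma^2G$ and second moment $\kappa^2\sigma^2+O(1/d)$. Taylor's theorem, (2) and (5) give

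$$\begin{aligned}\varphi(\tilde y)+EU(\tilde x)-U(x)&=-a\sigma^4\kappa^2(G^2+G')+O(d^{-3})\\&=a\sigma^4\kappa^2\,\frac{\lambda_\Lambda-\Lambda^3x/L}{L^2}+O(d^{-3}).\end{aligned}$$

Similarly,

$$\begin{aligned}EH(\tilde x)-H(x)&=\kappa^2\sigma^2(GH'+H''/2)+O(d^{-7/2})\\&=-\tfrac18\kappa^2\sigma^2d^{-5/2}+O\big(d^{-7/2}+d^{-3/2}/L\big).\end{aligned}$$

For large $d_0$, the negative term absorbs the first error. It also absorbs the second when $d/L$ is below a small constant; otherwise that error is $O(L^{-5/2})$. So the last display is at most $-c_1d^{-5/2}+O(L^{-5/2})$ for some $c_1>0$. For large $M$, this drift cancels the error $O(d^{-3})$ above.

*Case $d<d_0$.* For large $L_{\min}$, the virtual step lowers $H$ by at least a positive constant. The quantities $\varphi(\tilde y)$, $U(\tilde x)-U(x)$ and $x/L^3$ are bounded, so a large $M$ outweighs them.

In both cases, therefore,

$$\varphi(\tilde y)+\frac{a\sigma^4\Lambda^3x}{L^3}+EV_L(\tilde x)-V_L(x)\le\frac{a\sigma^4\lambda_\Lambda}{L^2}+O\Big(L^{-5/2}+\frac v{L^2}\Big).$$

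Rescaling leaves $U$ unchanged and multiplies $H\le2$ by $(L/L')^{1/2}$. Hence $V_{L'}(x')\le V_L(\tilde x)+O(v/L)$. For large $L_{\min}$, all these errors sum to at most $\eta/L^2+O(v^2)$. Also, by (2),

$$\varphi(y_t)\le\varphi(\tilde y)+O(v|\tilde y-1|+v^2)\le(1+\eta)\varphi(\tilde y)+O(v^2).$$

Sum over $t\le\tau$, and use $x\ge X_{t-1}$, $V\ge0$ and $V_{L_0}(1)=O(\ln L_0)$. □

### C. Proof of Lemma 3

*Proof.* Let $S_n=r_1+\dots+r_n$ and $T=T(b)$. Wald's second identity gives $E(S_T-\mu T)^2=\sigma_r^2ET=O(b)$. Since $|S_T-b|\le r_{\max}$, the first claim follows.

The Berry–Esseen theorem states that

$$\sup_x\Big|P(S_n>x)-\Gamma\Big(\frac{x-n\mu}{\sigma_r\sqrt n}\Big)\Big|=O(n^{-1/2}). \tag{7}$$

The event $T=n$ requires $n>b/r_{\max}$ and $S_n\in(b,b+r_{\max}]$. By (7), its probability is $O(b^{-1/2})$. □

### D. Proof of Lemma 4

*Proof.* Let $F(x)=x^2$ on $[-2Q,2Q]$, continued by its tangents outside. Then $F$ is convex and $4Q$-Lipschitz. Since the steps are at most $J\le Q$,

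$$F(X_{t+1})-F(X_t)\ge F'(X_t)(X_{t+1}-X_t)+\mathbf 1\{|X_t|\le Q\}(X_{t+1}-X_t)^2.$$

Given the past and the action, the step has mean $1-y_{t+1}$ and second moment at least $\sigma^2y_{\min}^2$. Write $I=\{t_1,\dots,t_1+n-1\}$. Summing and taking expectations gives

$$\sigma^2y_{\min}^2\sum_{t\in I}P(|X_t|\le Q)\le4Q\Big(E|X_{t_1+n}-X_{t_1}|+E\sum_{t\in I}|1-y_{t+1}|\Big).$$

By (2) and Cauchy–Schwarz, the last sum is $O(\sqrt{nK})$. Also,

$$X_t-X_{t-1}=(1-y_t)+y_t(1-\xi_t), \tag{8}$$

where the second term is a bounded martingale difference. Thus $E|X_{t_1+n}-X_{t_1}|=O(\sqrt{nK}+\sqrt n)$, and the claim follows. □

### E. Proof of Theorem 1

*Proof.* Let $W=\sum_{t\le\tau}\varphi(y_t)+p|X_\tau|$. By (3), $reg+2pc\cdot fit=cEW$. It suffices to find a constant $\beta>0$ such that the event $\mathcal G=\{W\le\beta R\}$ has probability at most $1/2$ for large $B$.

In Model A we randomize the prices. At each $\theta_j$, draw a fresh uniform price from $[r_{\min},r_{\max}]$, and keep it until the next threshold or the end. These prices do not depend on the protocol, so a bound on the average gives a bound for some fixed sequence.

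There are $k+1$ intervals $(\theta_j,\theta_{j+1}]$ and at most $k$ messages. So in every run some interval is *silent*, meaning that it contains no message. Fix $j$. We bound the probability that $\mathcal G$ holds and interval $j$ is silent.

*Step 1: the reserve must be small at $\theta_{j+1}$.* Only $O(m_{j+1})$ epochs remain after $\theta_{j+1}$. On $\mathcal G$, equations (2) and (8) and Cauchy–Schwarz give

$$|X_{\theta_{j+1}}|\le\frac{\beta R}p+O\big(\sqrt{\beta Rm_{j+1}}\big)+\Big|\sum_{\theta_{j+1}<t\le\tau}y_t(1-\xi_t)\Big|.$$

Since $R\le\ell_j=\sqrt{Rm_{j+1}}$, the first two terms total at most $\ell_j/2$ for small $\beta$. The last term has second moment $O(m_{j+1})=O(\ell_j^2/R)$. Therefore

$$P\big(\mathcal G,\ |X_{\theta_{j+1}}|>\ell_j\big)=O(1/R). \tag{9}$$

*Step 2: the time $\theta_{j+1}$ is spread out.* Condition on all seeds and on the whole history through epoch $\theta_j$. For large $B$, the amount $b=b_{\theta_j}-m_{j+1}$ lies in $[m_j/2,m_j]$. We claim that there are a constant $A$ and a set $I$ of at most $AD_j$ consecutive times after $\theta_j$ such that, conditionally,

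$$P(\theta_{j+1}\notin I)\le\frac1{8(k+1)},\qquad\max_tP(\theta_{j+1}=t)\le\frac A{D_j}.$$

In Model I, this follows from Lemma 3 and Chebyshev's inequality. In Model A, the length of the interval is $\lfloor b/u\rfloor+1$ with $u$ uniform on $[r_{\min},r_{\max}]$. This length is $O(m_j)$, and $b/u$ has density $O(1/m_j)$.

*Step 3: a silent controller cannot anticipate it.* Keep the same conditioning. Define $X^\circ$ after $\theta_j$ by running the controller on the actual workloads as if no further message ever arrived. As soon as its next action would take the correction cost since $\theta_j$ above $\beta R$, switch permanently to the action $1$.

If $\mathcal G$ holds and interval $j$ is silent, then $X_{\theta_{j+1}}=X^\circ_{\theta_{j+1}}$. The process $X^\circ$ depends only on later workloads, and $\theta_{j+1}$ only on later prices. They are therefore conditionally independent, whatever the keeper does. Lemma 4 with $Q=\ell_j$ and $K=\beta R$ gives

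$$P\big(|X^\circ_{\theta_{j+1}}|\le\ell_j\big)\le\frac1{8(k+1)}+\frac A{D_j}\,O\big(\ell_j\sqrt{AD_j\beta R}\big)=\frac1{8(k+1)}+O\big(A^{3/2}\sqrt\beta\big),$$

because $\ell_j^2R=D_j$. Choose $\beta$ so that this is at most $1/(4(k+1))$.

Adding (9) and summing over $j$ gives $P(\mathcal G)\le1/4+O(1/R)$, as required. □

### F. Proof of Theorem 2

*Proof.* Let $T_j$ be the length of stage $j$, and let $Y_j=N_j(T_j)$. For large $B$, we have $T_j\ge q_j$. So, unless the width has been frozen, stage $j$ ends with width $Y_j\ge\ell_j$.

For $j\ge1$ and large $B$,

$$N_j(0)=O\big(\sqrt{m_j/R}\,\ln B\big)\le\sqrt{Rm_j}=\ell_{j-1}.$$

Hence $0\le\Delta_j\le Y_{j-1}$, and every width is at least $R$. The nominal width changes by $O(\ell_j/D_j)=o(1)$ per epoch, and the excess by at most $v_0/2$. Lemma 2 therefore applies. With (3), it gives

$$reg=O\Big(\ln B+E\sum_{t\le\tau}\big[L_{t-1}^{-2}+(L_t-L_{t-1})^2\big]+EL_\tau\Big). \tag{10}$$

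We have $E(T_j-n_j)^2=O(D_j^2)$. In Model A, this holds because $T_j=O(m_j)$. In Model I, it follows from Lemma 3 and $m_{j+1}\le D_j$. By (6), it follows that $EY_j^2=O(\ell_j^2)$. Using (4) and (6), we bound each contribution to (10):

- *Holding.* $E\sum_{i<T_j}N_j(i)^{-2}\le\ell_j^{-2}\big(D_j+2+E(T_j-n_j)^+\big)=O(R)$.
- *Nominal motion.* $\sum_i\big(N_j(i+1)-N_j(i)\big)^2=O\big((\ell_j^2/D_j)\ln^3B\big)=o(1)$.
- *Removing the excess.* For $j\ge1$, this costs at most $EY_{j-1}^2/q_j=O(\ell_{j-1}^2/m_j)=O(R)$.
- *Freezing.* A freeze at stage $j$ implies $Y_{j-1}=\Omega(m_j)$. The remaining terms, including $L_\tau$, then total $O(m_j/Y_{j-1}^2+Y_{j-1})=O(Y_{j-1}^2/m_j)$. The mean of this bound is $O(R)$.
- *Final width without a freeze.* This contributes at most $EY_k=O(\ell_k)=O(R)$.

Thus $reg=O(R)$. Theorem 1 supplies the matching lower bounds.

With unlimited messages, take $L_t=\sqrt{C_0+b_{t-1}}$ and $L_0=L_1$, for a large constant $C_0$. Lemma 2 applies and $L_\tau=O(1)$. The summand of (10) is $O(1/(C_0+b_{t-1}))$. The budget falls by at least $r_{\min}$ per epoch, so the sum is $O(\ln B)$. □

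### G. Proof of Theorem 3

*Proof.* Put $s=\sigma_r\sqrt{B/\mu^3}$ and $z_t=(t-B/\mu)/s$. The claim is

$$\frac{\mathcal R_0(B)}{c\,s^{1/3}}\longrightarrow\omega\,(a\sigma^4p^2)^{1/3}\int\Gamma^{1/3}\gamma^{2/3}. \tag{11}$$

Without messages, the controller defines $X_t$ for all $t$, independently of $\tau$. Fix $Z>0$ and let $\mathcal B=\{t:|z_t|\le Z\}$. By (7), $P(\tau\ge t)=\Gamma(z_t)+O(1/s)$ uniformly for $|z_t|\le Z+1$.

Split $\mathcal B$ into cells of $\Theta(s^{1/6})$ consecutive times. The probability that $\tau$ lies in a cell is $(1+o(1))$ times the sum of $\gamma(z_t)/s$ over that cell. Within a cell, $X_t$ varies by $O(s^{1/6})$. Hence, uniformly over controllers,

$$E[X_\tau^+;\tau\in\mathcal B]=(1+o(1))\sum_{t\in\mathcal B}\frac{\gamma(z_t)}sEX_{t-1}^++O(s^{1/6}). \tag{12}$$

Every cell contains a possible value of $\tau$. So if $X_\tau\ge0$ almost surely, then almost surely $X_{t-1}\ge-O(s^{1/6})$ for all $t\in\mathcal B$.

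*Lower bound.* Fix a small $\delta>0$. For $z>-\delta$, let $g_0(z)=-\mathrm{Ai}'(z+\delta-\omega)/\mathrm{Ai}(z+\delta-\omega)$. The Airy equation gives $g_0'-g_0^2+z=\omega-\delta$. Also, $g_0(z)=O(\sqrt z)$ as $z\to\infty$.

Let $\chi$ be smooth, $[0,1]$-valued and compactly supported in $(-\delta,2Y]$. Require $\chi=1$ on $[-\delta/2,Y]$ and $|\chi'|\le2/Y$ on $[Y,2Y]$. Set $g=\chi g_0$, extended by zero. For large $Y$ and all $z\ge-\delta/2$,

$$g'-g^2+z=\chi'g_0+\chi(\omega-\delta)+\chi(1-\chi)g_0^2+(1-\chi)z\ge\omega-2\delta. \tag{13}$$

Partition $[-Z,Z]$ into finitely many intervals. On one of them, let $\Gamma_0$ and $\gamma_0$ be $(1-\delta)$ times the minima of $\Gamma$ and $\gamma$. Define

$$L=\Big(\frac{a\sigma^4\Gamma_0s}{p\gamma_0}\Big)^{1/3},\qquad V(x)=2a\sigma^2\Gamma_0\int_0^{x/L}g.$$

The function $V$ is bounded independently of $B$. For every action $y$, Taylor's theorem gives

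$$EV(x+1-\xi y)-V(x)=(1-y)V'(x)+\frac{\sigma^2}2V''(x)+O\Big(\frac{|y-1|}{L^2}+\frac1{L^3}\Big).$$

For $q=O(1/L)$, (2) gives $\Gamma_0\varphi(y)-q|y-1|\ge-q^2/(4a\Gamma_0)-O(L^{-3})$, since the left side is negative only when $|y-1|=O(1/L)$. Apply this with $q=|V'(x)|+O(L^{-2})$. For $z=x/L\ge-\delta/2$, (13) then yields

$$\begin{aligned}\Gamma_0\varphi(y)+\frac{p\gamma_0}sx^++EV(x+1-\xi y)-V(x)&\ge\frac{a\sigma^4\Gamma_0}{L^2}\big(g'(z)-g(z)^2+z\big)-O(1/s)\\&\ge(\omega-2\delta)\,\frac{(a\sigma^4p^2\Gamma_0\gamma_0^2)^{1/3}}{s^{2/3}}-O(1/s).\end{aligned}$$

For large $B$, a feasible controller meets the condition on $z$ throughout $\mathcal B$, because $s^{1/6}=o(L)$.

Sum over the epochs $t$ with $z_t$ in the interval. Their number is $s$ times its length, up to $O(1)$. The $V$ terms telescope to $O(1)$. By (3) and (12), the first two terms on the left, summed over all intervals, have expectation at most $reg/c+O(s^{1/6})$. Let $B\to\infty$, then refine the partition, and let $\delta\to0$ and $Z\to\infty$. This proves the lower bound in (11).

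*Upper bound.* Fix $\Lambda>0$ and $\eta\in(0,1)$. Define

$$w(z)=\begin{cases}w(-Z)\,f(1-Z-z),&z<-Z,\\ \Lambda\big(a\sigma^4\Gamma(z)/(p\gamma(z))\big)^{1/3},&|z|\le Z,\\ w(Z),&z>Z.\end{cases}$$

Run Algorithm 2 with $L_{t-1}=s^{1/3}w(z_t)$. The function $w$ is Lipschitz and bounded away from zero, so Lemma 2 applies for large $B$. By (6), $\sum_t(L_t-L_{t-1})^2=O(s^{-1/3}\ln^3B)$. For $t\in\mathcal B$,

$$P(\tau\ge t)\,\frac{a\sigma^4\Lambda^3}{L_{t-1}^3}=(1+o(1))\frac{p\gamma(z_t)}s.$$

Combining Lemma 2, (3), (12) and $X_\tau\le L_\tau$, we obtain

$$\frac{reg}c\le\frac{a\sigma^4\lambda_\Lambda+\eta}{1-\eta}\,E\sum_{t\le\tau}L_{t-1}^{-2}+pE[L_\tau;\tau\notin\mathcal B]+o(s^{1/3}).$$

The variable $z_\tau$ converges in law to a standard normal. It is uniformly integrable by Lemma 3. Both $w$ and $z\mapsto\int_{-\infty}^zw^{-2}$ are Lipschitz, and $w^{-2}$ has bounded variation. Therefore

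$$\limsup_{B\to\infty}\frac{reg}{c\,s^{1/3}}\le\frac{a\sigma^4\lambda_\Lambda+\eta}{1-\eta}\int\frac\Gamma{w^2}+p\int_{|z|>Z}w\gamma.$$

We have $w(-Z)=\Theta(e^{Z^2/6})$ and $w(Z)=\Theta(Z^{-1/3})$. Together with (6), this shows that both integrals over $|z|>Z$ vanish as $Z\to\infty$. After letting $\eta\to0$, the bound becomes

$$\frac{\lambda_\Lambda}{\Lambda^2}\,(a\sigma^4p^2)^{1/3}\int\Gamma^{1/3}\gamma^{2/3}.$$

Finally, $\lambda_\Lambda/\Lambda^2$ is the smallest Dirichlet eigenvalue of $-d^2/dz^2+z$ on $[0,\Lambda]$. Using cutoffs of $\mathrm{Ai}(z-\omega)$ in the Rayleigh quotient gives $\limsup_{\Lambda\to\infty}\lambda_\Lambda/\Lambda^2\le\omega$. This proves (11). □
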